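\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Coherent Reference Policies Beyond Classical Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Can a coherent reference policy do anything that a classical prior cannot? Density-matrix reinforcement learning regularizes toward a $k\times k$ reference matrix using matrix relative entropy. So far this has been compared only with the diagonal of that matrix. We compare it with Kullback--Leibler (KL) regularization toward an arbitrary probability distribution over blends of the $k$ actions, and we prove three results. First, a real reference matrix can be reproduced exactly by such a prior if and only if its matrix logarithm has no cycle with negative product. This determines, for real matrices and diagonal perturbations, exactly when the Bessis--Moussa--Villani theorem holds in all $k$ variables at once. Second, coherences can improve training. We construct a reference with uniform action probabilities that attains true reward at least $1-\eta$ on a family of tasks, under every reward-model error that is small in mean square. Every classical prior, at every temperature down to $k^{-c}$, attains less than $\eta$ on one of these tasks under some such error. Here $\eta>0$ is arbitrary and $c$ depends only on $\eta$. Third, approximate simulation has a threshold. If the classical temperature is $\tau$ times the coherent one, the worst-case error in total variation tends to $0$ when $k\tau\to0$, and to $1$ when $k$ and $k\tau$ both grow.
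\end{abstract}

\section{Introduction}\label{sec:intro}

Fine-tuning by reinforcement learning (RL) commonly trades reward against a KL penalty toward a reference policy \cite{ouyang}. Ho \cite{ho} proposed storing the reference as a density matrix and replacing the penalty by matrix relative entropy. The off-diagonal entries, or coherences, can record how response styles overlap in the data. Ho showed that they change the action probabilities of the trained policy. That work explicitly stops short of two further claims, namely that a coherent reference is more expressive and that it trains a better policy \cite[Section~5.1]{ho}.

Both claims need a strong classical opponent. The diagonal of the reference is a weak one. A base language model is already a distribution over responses, and each response already mixes several styles. Ordinary KL fine-tuning of such a model sees how styles overlap, in pairs and in larger groups. The fair opponent is therefore an arbitrary distribution over blends of actions, which we call a \emph{classical prior}. It has infinitely many parameters, while a density matrix has fewer than $k^2$. Like any reference policy, it must be fixed before the reward is known.

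One might expect every coherent reference to be a compact encoding of some classical prior. Stahl's proof of the Bessis--Moussa--Villani (BMV) conjecture \cite{bmv,stahl} supports this view. It implies that, for any single reward, the curve of expected reward against temperature is that of a classical model. We show that the expectation fails once the reward can vary.

\begin{itemize}
\item \textbf{The signs of cycles decide exact simulation.} A real reference $\sigma$ is equivalent to a classical prior exactly when no cycle of entries of $\log\sigma$ has negative product (Theorem~\ref{thm:exact}). The magnitudes of the entries play no role. Every failure is visible in the response of one action's probability to another action's reward. References on two actions are always classical. The data-based construction of \cite{ho} gives non-classical references on three.

\item \textbf{Coherences can prevent reward hacking where no classical prior can.} A suitable coherent reference reaches each goal in a large family and tolerates every reward error of small mean square. Any classical prior can be diverted almost entirely by such an error, even at a much lower temperature (Theorem~\ref{thm:robust}).

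\item \textbf{Approximate simulation requires cooling by a factor of order $k$.} If the classical learner divides its temperature by much more than $k$, it can track every coherent reference on all rewards. If it divides by much less, the two trained policies can be almost disjoint (Theorem~\ref{thm:threshold}).
\end{itemize}

Rewards are ordinary throughout, with one number per action. The separations come from the regularizer, and the coherent learner is given no additional actions. The appendix contains the proofs and two examples.

\section{Background: two kinds of reference policy}\label{sec:background}

We work at one state with $k\ge2$ actions. The probability simplex is $\Delta_k$. For $p\in\Delta_k$ and a set $G$ of actions, $p(G)$ is the probability of $G$, and $\one_G$ is its indicator vector. Total variation is $\TV(p,p')=\frac12\|p-p'\|_1$.

A \emph{coherent reference} is a positive definite Hermitian $k\times k$ matrix $\sigma$ of trace one. Write $H=\log\sigma$. For $q\in\R^k$, define
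\begin{equation}\label{eq:coherent}
Z(q)=\Tr e^{H+\diag(q)},\qquad \rho_q=\frac{e^{H+\diag(q)}}{Z(q)},\qquad p_\sigma(q)=\diag(\rho_q)=\nabla\log Z(q).
\end{equation}
Let $D(\rho\Vert\sigma)=\Tr\rho(\log\rho-\log\sigma)$. Substituting the formula for $\rho_q$ gives, for every density matrix $\rho$,
\begin{equation}\label{eq:gibbs}
D(\rho\Vert\sigma)-q\cdot\diag(\rho)+\log Z(q)=D(\rho\Vert\rho_q)\ge0.
\end{equation}
Hence maximizing $r\cdot\diag(\rho)-\tau D(\rho\Vert\sigma)$, with reward $r$ and temperature $\tau>0$, yields the action probabilities $p_\sigma(r/\tau)$.

\begin{definition}[Classical prior]\label{def:prior}
A classical prior is a Borel probability measure $\mu$ on $\Delta_k$. Its response map is
\begin{equation}
p_\mu(q)=\frac{\int w\,e^{q\cdot w}\,d\mu(w)}{\int e^{q\cdot w}\,d\mu(w)}.
\end{equation}
\end{definition}

Think of $w$ as the style scores of one response, which earns reward $r\cdot w$. KL-regularized training reweights $\mu$ by $e^{r\cdot w/\tau}$; see \cite{dymetman} for a recent account. The resulting average weights are $p_\mu(r/\tau)$. Any reference distribution over texts, trajectories or unit vectors reduces to this form when its reward is linear in the action weights. A prior carried by the vertices of $\Delta_k$ gives the usual softmax.

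\begin{definition}[Simulable reference]\label{def:simulable}
A coherent reference $\sigma$ is simulable if some classical prior satisfies $p_\mu(q)=p_\sigma(q)$ for all $q\in\R^k$.
\end{definition}

Both response maps are logarithmic gradients, and $Z(0)=1$. So $\sigma$ is simulable exactly when
\begin{equation}\label{eq:bmv}
\Tr e^{H+\diag(q)}=\int_{\Delta_k}e^{q\cdot w}\,d\mu(w)\qquad\text{for all }q\in\R^k
\end{equation}
with a positive measure $\mu$. Stahl's theorem states that the restriction of the left side to any one line is the Laplace transform of a positive measure. Equation~\eqref{eq:bmv} is its multivariate version. Our proofs do not use Stahl's theorem.

We will need the standard fact that a large penalty confines a Gibbs state to a subspace.

\begin{lemma}[Large penalties]\label{lem:penalty}
Let $P$ be an orthogonal projector and let $s>0$. As $\Lambda\to\infty$,
\[
e^{s(M-\Lambda(I-P))}\longrightarrow Pe^{sPMP}P,
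\]
uniformly over bounded sets of Hermitian matrices $M$.
\end{lemma}

\section{Exact simulation: the signs of cycles}\label{sec:exact}

A \emph{cycle} is a cyclic sequence of $\ell\ge3$ distinct actions $i_1,\dots,i_\ell$. Its \emph{product} is $H_{i_1i_2}H_{i_2i_3}\cdots H_{i_\ell i_1}$. Appendix~\ref{app:exact} proves the results of this section.

\begin{theorem}[Characterization of simulable references]\label{thm:exact}
For a real coherent reference $\sigma$, the following are equivalent.
\begin{enumerate}
\item[(a)] The reference $\sigma$ is simulable.
\item[(b)] The response $p=p_\sigma(q)$ satisfies $\partial p_i/\partial q_j\ge-p_ip_j$ for all $q$ and all $i\ne j$.
\item[(c)] No cycle of $H=\log\sigma$ has negative product.
\item[(d)] There are signs $s_i\in\{\pm1\}$ with $s_is_jH_{ij}\ge0$ for all $i\ne j$.
\end{enumerate}
\end{theorem}

Softmax satisfies (b) with equality. Raising the reward of one action then drains the others in proportion to their probabilities. A classical prior can slow this drain, because two actions may occur in the same blend. It can never speed the drain up. A negative cycle always does so at some reward. Thus a condition on second derivatives of $Z$ is equivalent to the full representation~\eqref{eq:bmv}.

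The simulating prior is explicit, and its construction also covers many complex references. Let $A$ be the off-diagonal part of $H$. Define coefficients $c_\alpha$, indexed by nonzero $\alpha\in\mathbb Z_{\ge0}^k$, through the formal series
\begin{equation}\label{eq:logdet}
-\log\det\bigl(I-\diag(x)A\bigr)=\sum_\alpha c_\alpha x^\alpha.
\end{equation}
Write $|\alpha|=\sum_i\alpha_i$. Let $\Dir(\alpha)$ be the Dirichlet law on $\Delta_k$, with $w_i=0$ whenever $\alpha_i=0$. Let $\delta_i$ be the point mass at the $i$-th vertex.

\begin{proposition}[The simulating prior]\label{prop:prior}
Let $\sigma$ be a real or complex coherent reference whose cycle products all have nonnegative real part. Then every $c_\alpha$ is nonnegative, and $\sigma$ is simulated by
\begin{equation}\label{eq:prior}
\mu=e^{\sum_iH_{ii}w_i}\Bigl(\sum_i\delta_i+\sum_\alpha\frac{c_\alpha}{(|\alpha|-1)!}\Dir(\alpha)\Bigr).
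\end{equation}
\end{proposition}

For example, a three-action reference with a nonzero, purely imaginary cycle product is simulable. No change of phases makes the off-diagonal entries of its logarithm nonnegative. So the necessity of (d) is special to real matrices.

The references built from style scores in \cite{ho} have nonnegative entries. This does not make them simulable, because the criterion concerns $\log\sigma$.

\begin{corollary}[References built from data]\label{cor:data}
A coherent reference with nonnegative entries is simulable if and only if $\log\sigma$ has nonnegative off-diagonal entries. It is not simulable if $\sigma_{ij}>0$, $\sigma_{jl}>0$ and $\sigma_{il}=0$ for some distinct $i,j,l$.
\end{corollary}

So two styles that never occur together, but that each occur with a third, already take the reference outside the classical family (Example~\ref{ex:three}).

\section{Reward errors: where coherences improve training}\label{sec:robust}

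We next show that the extra expressive power can be useful. A task is a goal set $G$ of actions, with true reward $\one_G$. The learner trains on an imperfect reward model $\one_G+\xi$. We measure the error by its root mean square, $\|\xi\|_2=(\frac1k\sum_i\xi_i^2)^{1/2}$. This is the quantity that regression controls when the reference samples actions uniformly. Appendix~\ref{app:robust} contains the proofs.

\begin{theorem}[Robustness beyond every classical prior]\label{thm:robust}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. For infinitely many $k$, there are a real coherent reference $\sigma$ with uniform diagonal and a family $\mathcal G$ of goal sets such that both statements below hold.
\begin{enumerate}
\item[(1)] Let $\tau_0=\eta/(8\log k)$. For every $G\in\mathcal G$ and every $\xi$ with $\|\xi\|_2\le c$,
\[
p_\sigma\bigl((\one_G+\xi)/\tau_0\bigr)(G)\ge1-\eta.
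\]
\item[(2)] Fix $\varepsilon>0$, and let $k$ be large enough in terms of $\eta$ and $\varepsilon$. For every classical prior $\mu$ and every $\tau\ge k^{-c}$, there are $G\in\mathcal G$ and $\xi$ with $\|\xi\|_2\le\varepsilon$ such that
\[
p_\mu\bigl((\one_G+\xi)/\tau\bigr)(G)<\eta.
\]
The entries of $\xi$ are bounded in terms of $\eta$ and $\varepsilon$ alone.
\end{enumerate}
\end{theorem}

The prior in (2) may be designed with full knowledge of $\sigma$ and $\mathcal G$. Its temperature may equal $\tau_0$ or be far lower.

The coherent reference is nearly supported on low-degree polynomials of a sign vector. Such a polynomial can concentrate on any one goal. It cannot concentrate on the tiny set where many unrelated goals overlap, so a false reward placed there has little effect. A classical prior behaves differently. If it responds to each goal separately, Jensen's inequality forces it to respond to the overlap of many random goals. The next lemma repeats this step until no responsive weight is left.

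\begin{lemma}[Diverting a classical prior]\label{lem:divert}
Let $\eta\in(0,1)$, let $n\ge4/\eta$ be an integer, and set $L=\lfloor8/\eta\rfloor+1$. Let $(S_a)$ be a finite family of sets of actions. The \emph{overlap set} of a tuple $(a_1,\dots,a_n)$ consists of the actions that lie in $S_{a_j}$ for more than $\eta n/4$ indices $j$. Declare some tuples \emph{typical}, and let $\delta$ be the probability that a uniformly random tuple is not typical. Suppose
\begin{equation}\label{eq:condition}
2n\,\delta\,e^{2n/\tau}\le1.
\end{equation}
Then for every classical prior $\mu$ there are an index $a$, a union $T$ of at most $L$ overlap sets of typical tuples, and $\xi\in[0,2n]^k$ vanishing outside $T$, such that $G=S_a\setminus T$ satisfies $p_\mu\bigl((\one_G+\xi)/\tau\bigr)(G)<\eta$.
\end{lemma}

\section{Approximate simulation: a threshold at temperature $1/k$}\label{sec:threshold}

A sufficiently cold classical learner can imitate a convex regularizer by encoding it in the prior. We now determine how cold it must be. Normalize the coherent temperature to $1$, and give the classical learner temperature $\tau$. Its worst-case error is
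\begin{equation}
\mathcal E_k(\tau)=\sup_\sigma\ \inf_\mu\ \sup_{q\in\R^k}\ \TV\bigl(p_\sigma(q),\,p_\mu(q/\tau)\bigr),
\end{equation}
where $\sigma$ ranges over coherent references on $k$ actions and $\mu$ over classical priors.

\begin{theorem}[Simulation threshold]\label{thm:threshold}
For all $k$ and $\tau$,
\begin{equation}\label{eq:upper}
\mathcal E_k(\tau)\le\sqrt{(k-1)\tau/2}.
\end{equation}
Conversely, for every $\eta>0$ there is $C$ such that
\begin{equation}\label{eq:lower}
\mathcal E_k(\tau)\ge1-\eta\qquad\text{whenever }k\ge C\text{ and }\tau\ge C/k.
\end{equation}
The lower bound uses a real block-diagonal reference. Its block sizes, and the rewards needed, are bounded in terms of $\eta$ alone.
\end{theorem}

For every fixed target error strictly between $0$ and $1$, cooling by a factor of order $k$ is therefore necessary and sufficient. At equal temperatures, $\mathcal E_k(1)\to1$. The references that are hardest to simulate are cheap to use, since their responses require only $\mathcal O(k)$ matrix exponentials of bounded size. The proof is in Appendix~\ref{app:threshold}.

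\section{Related work}\label{sec:related}

The coherent reference and its optimum come from \cite{ho}, where the comparison is with $\diag(\sigma)$. The one-variable form of~\eqref{eq:bmv} was conjectured in \cite{bmv} and proved in \cite{stahl}. Earlier work computed the measure for $2\times2$ matrices \cite{mehta} and studied signed path expansions for $3\times3$ matrices \cite{drmota}. That positivity can fail in several variables is folklore, and we claim no novelty for the existence of a counterexample.

Condition (d) is balance of a signed graph \cite{harary}. In physics it says that $-H$ is stoquastic after a change of signs \cite{bravyi}. Its sufficiency follows from the Feynman--Kac formula. The same condition characterizes infinite divisibility of squared Gaussian vectors \cite{griffiths,bapat}, and a version of it governs term-by-term positivity in quantum Monte Carlo \cite{hen}. Those results concern the individual terms of an expansion. In~\eqref{eq:prior}, infinitely many terms overlap on each face of the simplex, so positive terms could conceivably hide negative ones. The new content of Theorem~\ref{thm:exact} is that this never happens for real matrices, and that second derivatives detect it. Related supermodularity properties of spectral functions appear in \cite{friedland}. The positivity argument for Proposition~\ref{prop:prior} is the standard recursion for heaps of cycles \cite{viennot}.

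Overoptimization of reward models is well documented \cite{gao}. Kwa et al.\ \cite{kwa} show that a KL penalty does not protect against heavy-tailed errors. Huang et al.\ \cite{huang} obtain robustness to mean-square errors from a $\chi^2$ penalty, and part (1) of Theorem~\ref{thm:robust} rests on the same Cauchy--Schwarz mechanism. In those works the reference is given. Our lower bound holds against every prior over blends, including one designed for the tasks. Its Jensen step is borrowed from dependent random choice \cite{fox}. The estimate behind~\eqref{eq:upper} is the annealing bound of Kalai and Vempala \cite{kalai}.

\section{Limitations}\label{sec:limitations}

Three restrictions should be kept in mind. First, Theorem~\ref{thm:exact} concerns real references and equal temperatures. For complex references we prove only a sufficient condition.

Second, the lower bounds apply to KL regularization toward a fixed prior. They do not apply to all classical algorithms. A $\chi^2$ penalty also gives robustness, and the coherent response is itself computed classically.

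Third, the references in Theorems~\ref{thm:robust} and~\ref{thm:threshold} are constructed by hand, and the constants are very large. We study exact optima at one state. We do not show that references estimated from data have a comparable advantage, and we run no experiments.

\section{Conclusion}\label{sec:conclusion}

Our question was whether a coherent reference is a classical prior in compressed form. For real references, it is one precisely when $\log\sigma$ has no negative cycle. Outside that class, the two kinds of regularization can produce almost disjoint policies, and closing the gap takes cooling by a factor of order $k$. The difference can also decide whether training survives errors in the reward model. It remains to learn references with this robustness from data.

\appendix
\section*{Overview of the Appendix}

Appendix~\ref{app:proofs} proves the results in the order of the main text. Appendix~\ref{app:examples} works out one simulable reference and one that is not simulable.

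\section{Deferred proofs}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Fix a real $z$ with $z\ge\|M\|+1$ throughout the bounded set. Block inversion with respect to $P$ gives
\[
\bigl(z-M+\Lambda(I-P)\bigr)^{-1}=P(z-PMP)^{-1}P+\mathcal O(1/\Lambda),
\]
uniformly in $M$. The left side and its limit have spectra in $[0,1]$. Apply to both the function $y\mapsto e^{s(z-1/y)}$, with value $0$ at $y=0$. This function is continuous on $[0,1]$, hence a uniform limit of polynomials. So uniform convergence is preserved.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
\emph{Step 1, the expansion.} Put $b_i=H_{ii}+q_i$ and $B=\diag(b)$. We have $\Tr e^{B+A}-\Tr e^B=\int_0^1\Tr(Ae^{B+tA})\,dt$. Inserting the Dyson series gives the absolutely convergent expansion
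\[
Z(q)=\sum_ie^{b_i}+\sum_{\ell\ge2}\frac1{\ell\,(\ell-1)!}\sum_{i_1,\dots,i_\ell}A_{i_1i_2}\cdots A_{i_\ell i_1}\ \E\exp\Bigl(\sum_js_jb_{i_j}\Bigr),
\]
where $s$ is uniform on $\Delta_\ell$. Suppose $(i_1,\dots,i_\ell)$ visits each action $i$ exactly $\alpha_i$ times. Then the vector with entries $w_i=\sum_{j:i_j=i}s_j$ has law $\Dir(\alpha)$. The sum of $\frac1\ell A_{i_1i_2}\cdots A_{i_\ell i_1}$ over all such sequences is $c_\alpha$, because the left side of~\eqref{eq:logdet} equals $\sum_\ell\frac1\ell\Tr\bigl((\diag(x)A)^\ell\bigr)$. So the measure~\eqref{eq:prior} satisfies~\eqref{eq:bmv}. Its total mass is $Z(0)=1$.

\emph{Step 2, positivity.} For a set $U$ of actions, let $F_U$ be the principal minor of $I-\diag(x)A$ on $U$, with $F_\emptyset=1$. Fix $i\in U$, and sort the permutations in the determinant by the cycle through $i$. This gives
\[
F_U=F_{U\setminus i}-\sum_{\gamma}a(\gamma)\,x^\gamma F_{U\setminus\gamma}.
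\]
Here $\gamma$ runs over directed cycles in $U$ through $i$, now including those of length two. The number $a(\gamma)$ is the product of the entries of $A$ along $\gamma$, and $x^\gamma=\prod_{j\in\gamma}x_j$. Reversing $\gamma$ conjugates $a(\gamma)$, so we may replace $a(\gamma)$ by its real part. This is $|A_{ij}|^2$ for length two, and it is nonnegative by hypothesis for greater lengths. Hence
\[
\frac{F_{U\setminus i}}{F_U}=\frac1{1-Y},\qquad Y=\sum_\gamma\re a(\gamma)\,x^\gamma\,\frac{F_{U\setminus\gamma}}{F_{U\setminus i}}.
\]
We show by induction on $|U|$ that $F_{U\setminus i}/F_U$ and its logarithm have nonnegative coefficients. Each $F_{U\setminus\gamma}/F_{U\setminus i}$ is a product of such ratios for smaller sets. So $Y$ has nonnegative coefficients and no constant term. Then $(1-Y)^{-1}$ and $-\log(1-Y)$ have nonnegative coefficients, which completes the induction. The left side of~\eqref{eq:logdet} is a telescoping sum of these logarithms.
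\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Changing signs preserves cycle products, so (d) implies (c). Given (c), take a spanning forest of the graph of nonzero off-diagonal entries, and choose signs that make its edges positive. Every other edge closes a cycle with forest edges, so it becomes positive too. This gives (d). Proposition~\ref{prop:prior} shows that (c) implies (a).

Since $\partial_iZ=Zp_i$, condition (b) says that $\partial_i\partial_jZ\ge0$ for $i\ne j$. Under (a), this derivative is $\int w_iw_je^{q\cdot w}d\mu\ge0$. So (a) implies (b).

It remains to assume that a negative cycle exists and to find a negative mixed derivative. With $M=H+\diag(q)$, we have $\partial_iZ=(e^M)_{ii}$. Duhamel's formula and Cauchy's formula give
\begin{equation}\label{eq:duhamel}
\partial_i\partial_jZ=\int_0^1(e^{sM})_{ij}\,(e^{(1-s)M})_{ij}\,ds=\frac1{2\pi\mathrm i}\oint e^z\bigl((z-M)^{-1}\bigr)_{ij}^2\,dz,
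\end{equation}
where the contour surrounds the spectrum of $M$.

\emph{Step 1, reduction to one cycle.} Take a shortest negative cycle. A nonzero chord would split it into two shorter cycles, one of them negative. So it has no chord. Subtract $\Lambda$ from the reward of every action outside the cycle. By Lemma~\ref{lem:penalty} and dominated convergence, the first integral in~\eqref{eq:duhamel} converges to the same integral for the principal submatrix on the cycle. A strict inequality in the limit holds for large finite $\Lambda$. We may therefore assume that the actions are $1,\dots,\ell$, that only cyclically adjacent actions have nonzero off-diagonal entries, and that
\[
H_{1\ell}\,\Pi<0,\qquad\text{where }\Pi=H_{12}H_{23}\cdots H_{\ell-1,\ell}.
\]

\emph{Step 2, the case $\ell=3$.} Take $q=(0,R,0)$ and set $g_R(s)=(e^{sM})_{13}$. Let $H'$ be the principal submatrix of $H$ on $\{1,3\}$. As $R\to-\infty$, Lemma~\ref{lem:penalty} shows that $g_R(1/2)$ tends to the off-diagonal entry of $e^{H'/2}$. That entry is a positive multiple of $H_{13}$.

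As $R\to+\infty$, the top eigenvalue of $M$ is $\lambda=R+\mathcal O(1)$, and the other two stay bounded by interlacing. Its unit eigenvector can be chosen with $v_2\to1$. The eigenvalue equation then gives $v_1\sim H_{12}/R$ and $v_3\sim H_{23}/R$. Hence $g_R(1/2)=v_1v_3e^{\lambda/2}+\mathcal O(1)$ eventually has the sign of $\Pi$, which is opposite to that of $H_{13}$. By continuity, $g_R(1/2)=0$ for some $R$.

Fix this $R$. The function $g_R$ is a real combination of at most three real exponentials. It is not identically zero, because $g_R'(0)=H_{13}$. By Rolle's theorem it has at most two real zeros, counted with multiplicity. It vanishes at $0$ and $1/2$, so these zeros are simple and there are no others. Thus $g_R(s)g_R(1-s)<0$ for all $s\in(0,1)$ other than $1/2$. Equation~\eqref{eq:duhamel} gives $\partial_1\partial_3Z<0$.

\emph{Step 3, the case $\ell\ge4$.} Take $q_2=R>0$ and $q_1=q_\ell=-\Lambda$, with all other rewards zero. We first let $\Lambda\to\infty$ with $R$ fixed. Let $M_0$ be the tridiagonal submatrix of $M$ on $\{2,\dots,\ell-1\}$, and put $\chi(z)=\det(z-M_0)$.

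The spectrum of $M$ lies within $\|H\|+R$ of $\{0,-\Lambda\}$. For large $\Lambda$, use the two circles of radius $\|H\|+R+1$ around these points as the contour. The resolvent has norm at most one on both. So the circle around $-\Lambda$ contributes $\mathcal O(e^{-\Lambda})$.

On the circle around $0$, the block of $(z-M)^{-1}$ on $\{1,\ell\}$ is $(\Lambda+z-\Sigma(z))^{-1}$ by the Schur complement formula. The $2\times2$ matrix $\Sigma(z)$ is bounded and independent of $\Lambda$. Its off-diagonal entry is
\[
H_{1\ell}+H_{12}\bigl((z-M_0)^{-1}\bigr)_{2,\ell-1}H_{\ell-1,\ell}=H_{1\ell}+\frac{\Pi}{\chi(z)}.
\]
So $\Lambda^2((z-M)^{-1})_{1\ell}$ converges uniformly to this expression. Since $\oint e^z\,dz=0$,
\[
\Lambda^4\,\partial_1\partial_\ell Z\ \longrightarrow\ J(R)=\frac1{2\pi\mathrm i}\oint e^z\Bigl(\frac{2H_{1\ell}\Pi}{\chi(z)}+\frac{\Pi^2}{\chi(z)^2}\Bigr)dz.
\]
Now let $R\to\infty$. Write $\chi(z)=(z-\lambda)\omega(z)$ with $\lambda=R+\mathcal O(1)$. The monic polynomial $\omega$ has degree $\ell-3\ge1$, and its roots lie in $[-\|H\|,\|H\|]$ by interlacing. Integrating over $|z|=\|H\|+1$ shows that these roots contribute $\mathcal O(1)$ to $J(R)$. The residue at $\lambda$ is
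\[
\frac{e^\lambda}{\omega(\lambda)}\Bigl[2H_{1\ell}\Pi+\frac{\Pi^2}{\omega(\lambda)}\Bigl(1-\frac{2\omega'(\lambda)}{\omega(\lambda)}\Bigr)\Bigr].
\]
Since $\omega(\lambda)\sim R^{\ell-3}\to\infty$, the bracket tends to $2H_{1\ell}\Pi<0$. The factor in front tends to $+\infty$. So $J(R)<0$ for some $R$, and then $\partial_1\partial_\ell Z<0$ for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Nonnegative off-diagonal entries of $H$ give (d). Conversely, suppose $\sigma$ is simulable, and let $S=\diag(s)$ hold the signs from (d). For large $t$, the matrix $SHS+tI$ is entrywise nonnegative. The exponential series shows that $s_is_j\sigma_{ij}>0$ when $i$ and $j$ lie in the same component of the graph of $H$, and that $\sigma_{ij}=0$ otherwise. Since $\sigma$ is nonnegative, the signs are constant on each component. Hence $H_{ij}\ge0$ for $i\ne j$. The relation $\sigma_{ij}>0$ is also transitive, which proves the last claim.
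\end{proof}

\subsection{Proofs for Section~\ref{sec:robust}}\label{app:robust}

\begin{proof}[Proof of Lemma~\ref{lem:divert}]
Define $\Psi(r)=\tau\log\int e^{r\cdot w/\tau}d\mu(w)$. This function is convex and nondecreasing in each coordinate. It satisfies $\Psi(0)=0$ and $\nabla\Psi(r)=p_\mu(r/\tau)$. Adding a constant to every entry of $r$ adds that constant to $\Psi$.

Suppose the conclusion fails. Starting from $T=\emptyset$ and $\xi=0$, we perform $L$ rounds. Each round adds one typical overlap set to $T$, keeps $\xi\in[0,2n]^k$ supported on $T$, and raises $\Psi(\xi)$ by at least $\eta n/4$. At the end, $\Psi(\xi)\ge L\eta n/4>2n$. This contradicts $\Psi(\xi)\le\max_i\xi_i$.

\emph{Step 1, one goal.} Given the current $T$ and $\xi$, put $g_a=\one_{S_a\setminus T}$. Failure of the conclusion means that $\nabla\Psi(\xi+g_a)\cdot g_a\ge\eta$ for every $a$. Convexity and monotonicity give
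\[
\Psi(\xi+2g_a)\ge\Psi(\xi+g_a)+\eta\ge\Psi(\xi)+\eta.
\]
Let $\nu$ be the probability measure proportional to $e^{\xi\cdot w/\tau}\mu$. The display says that $\int e^{2g_a\cdot w/\tau}d\nu\ge e^{\eta/\tau}$ for every $a$.

\emph{Step 2, many goals.} Draw $a_1,\dots,a_n$ independently and uniformly. Put $h=2\sum_jg_{a_j}$ and $X=\Psi(\xi+h)-\Psi(\xi)\in[0,2n]$. Independence and Jensen's inequality give
\[
\E\,e^{X/\tau}=\int\bigl(\E_a\,e^{2g_a\cdot w/\tau}\bigr)^n d\nu(w)\ge\Bigl(\E_a\int e^{2g_a\cdot w/\tau}d\nu(w)\Bigr)^n\ge e^{\eta n/\tau}.
\]
Typical tuples exist, since~\eqref{eq:condition} forces $\delta<1$. Let $X^\star\ge0$ be the largest value of $X$ on a typical tuple. Using $e^y-1\le ye^y$ and~\eqref{eq:condition},
\[
\E\,e^{X/\tau}\le e^{X^\star/\tau}+\delta\bigl(e^{2n/\tau}-1\bigr)\le e^{X^\star/\tau}+\frac1\tau\le e^{(X^\star+1)/\tau}.
\]
Hence $X^\star\ge\eta n-1$.

\emph{Step 3, the update.} Take a typical tuple attaining $X^\star$, and set $\xi'=\xi+\max(h-\eta n/2,\,0)$ entrywise. The added term is at most $2n$. It vanishes on $T$ and outside the overlap set of the tuple. So $\xi'\in[0,2n]^k$, and $\xi'$ is supported on the union of $T$ and that overlap set. Since $\xi'\ge\xi+h-\eta n/2$,
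\[
\Psi(\xi')\ge\Psi(\xi)+\eta n/2-1\ge\Psi(\xi)+\eta n/4.\qedhere
\]
\end{proof}

The next proof uses Bonami's lemma \cite[Section~9.1]{odonnell}. It states that a real polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\E f^4\le9^d(\E f^2)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Set $t=\sqrt{8/\eta}$. Choose an integer $d\ge4$ with $2t^{2d}/d!\le\eta/4$, and set $c=\eta/(8\cdot3^d)$.

\emph{Step 1, the actions.} Let $m\ge4d$ be a large power of two. The actions are the polynomials of degree less than $4d$ over the field $\mathbb F_m$, so $k=m^{4d}$. Fix a map $\mathbb F_m\to\{\pm1\}$ that takes each value equally often. Applying it to the $m$ values of a polynomial assigns a vector $x\in\{\pm1\}^m$ to each action. By interpolation, any $4d$ coordinates of $x$ are independent uniform signs when the action is uniform \cite{joffe}. Write $\E$ for the average over actions. Every polynomial in $x$ of degree at most $4d$ then has the same mean as on the full cube.

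Let $W\subseteq\R^k$ be the space of polynomials in $x$ of degree at most $d$, with orthogonal projector $P$. The multilinear monomials are an orthonormal basis of $W$ for $\E$, and they take values $\pm1$. So $P$ has constant diagonal. If $\psi\in W$ and $\E\psi^2=1$, then Cauchy--Schwarz and Bonami's lemma give
\begin{equation}\label{eq:hyper}
\bigl|\E[\xi\psi^2]\bigr|\le3^d\|\xi\|_2\qquad\text{for all }\xi\in\R^k.
\end{equation}
Let $\mathcal G$ consist of the sets $G$ for which some such $\psi$ has $\E[\one_G\psi^2]\ge1-\eta/2$.

\emph{Step 2, the coherent guarantee.} Let $\sigma$ be proportional to $P+e^{-\Lambda}(I-P)$. It is real and positive definite, with uniform diagonal. Consider $r=\one_G+\xi$ with $G\in\mathcal G$ and $\|\xi\|_2\le c$. These rewards form a bounded set. By Lemma~\ref{lem:penalty}, as $\Lambda\to\infty$, the matrix $\rho_{r/\tau_0}$ converges uniformly to the Gibbs state $\bar\rho$ of $P\diag(r)P/\tau_0$ on $W$.

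The state $\bar\rho$ maximizes expected reward plus $\tau_0$ times entropy among density matrices on $W$. Entropy lies in $[0,\log k]$. Comparing with the vector $\psi$ that witnesses $G\in\mathcal G$ gives $r\cdot\diag(\bar\rho)\ge\E[r\psi^2]-\tau_0\log k$. Apply~\eqref{eq:hyper} to $\psi$ and to the eigenvectors of $\bar\rho$ in $W$. The result is
\[
\one_G\cdot\diag(\bar\rho)\ge1-\frac\eta2-2\cdot3^dc-\tau_0\log k=1-\frac{7\eta}8.
\]
Fixing $\Lambda$ large enough proves (1).

\emph{Step 3, reachable goals.} For $a\in\{\pm m^{-1/2}\}^m$, let $S_a$ be the set of actions with $|a\cdot x|\ge t$. The moment $\E(a\cdot x)^{2d}$ does not depend on $a$. As $m\to\infty$, it tends to the Gaussian moment $(2d-1)!!\ge d!$. So it is at least $d!/2$ for large $m$. Let $\psi_a\in W$ be $(a\cdot x)^d$, normalized so that $\E\psi_a^2=1$. Then
\begin{equation}\label{eq:reach}
\E[\one_{S_a}\psi_a^2]\ge1-2t^{2d}/d!\ge1-\eta/4.
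\end{equation}

\emph{Step 4, small overlaps.} Call $(a_1,\dots,a_n)$ \emph{nearly orthogonal} if $|a_j\cdot a_l|\le n^{-1/2}$ for all $j\ne l$. By Hoeffding's inequality, a uniform tuple fails this with probability at most
\begin{equation}\label{eq:delta}
\delta_0=n^2e^{-m/(2n)}.
\end{equation}
For a nearly orthogonal tuple, put $f=\sum_j(a_j\cdot x)^2-n$. This polynomial has degree two and mean zero, and $\E f^2\le2\sum_{j,l}(a_j\cdot a_l)^2\le4n$. Apply Bonami's lemma to $f$ and then to $f^2$. This is allowed because $4d\ge16$. We obtain $\E f^8\le C_0n^4$ with $C_0=9^8\cdot4^4$. On the overlap set, $f>t^2\eta n/4-n=n$. By Markov's inequality, the overlap set contains at most a fraction $C_0/n^4$ of the actions.

We may assume $\varepsilon\le c$. With $L$ as in Lemma~\ref{lem:divert}, fix $n\ge4/\eta$ such that $2\sqrt{LC_0}/n\le\varepsilon$. Let $T$ be a union of at most $L$ overlap sets of nearly orthogonal tuples, and let $\xi\in[0,2n]^k$ vanish outside $T$. Then $2n\|\one_T\|_2\le\varepsilon$. In particular,~\eqref{eq:hyper} gives $\E[\one_T\psi_a^2]\le\eta/8$. Together with~\eqref{eq:reach}, this shows
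\begin{equation}\label{eq:admissible}
\|\xi\|_2\le\varepsilon\qquad\text{and}\qquad S_a\setminus T\in\mathcal G\ \text{ for every }a.
\end{equation}

\emph{Step 5, the classical failure.} Declare the nearly orthogonal tuples typical. Since $c\le1/(8d)$, the assumption $\tau\ge k^{-c}$ gives $1/\tau\le\sqrt m$. By~\eqref{eq:delta}, condition~\eqref{eq:condition} holds once $m$ is large in terms of $n$. Lemma~\ref{lem:divert} and~\eqref{eq:admissible} now give (2). The entries of $\xi$ are at most $2n$, and $n$ depends only on $\eta$ and $\varepsilon$.
\end{proof}

\subsection{Proof for Section~\ref{sec:threshold}}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{The upper bound.} Define $\Omega(w)=\min\{D(\rho\Vert\sigma):\diag(\rho)=w\}$, where $\rho$ ranges over density matrices. This function is convex and bounded on $\Delta_k$. Let $\mu$ have density proportional to $e^{-\Omega(w)/\tau}$ with respect to Lebesgue measure on $\Delta_k$.

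Fix $q$ and put $p=p_\sigma(q)$. Then $p_\mu(q/\tau)$ is the mean of a random vector $w$ with density proportional to $e^{-f(w)/\tau}$, where
\[
f(w)=\Omega(w)-q\cdot w+\log Z(q)=\min_{\diag(\rho)=w}D(\rho\Vert\rho_q)
\]
by~\eqref{eq:gibbs}. The function $f$ is convex and $f(p)=0$. Passing to diagonals cannot increase relative entropy \cite{lindblad}. So Pinsker's inequality gives $f(w)\ge2\TV(w,p)^2$.

Put $V(\beta)=\int_{\Delta_k}e^{-\beta f(w)}dw$. For $s\in(0,1)$, convexity gives $f(p+s(w-p))\le sf(w)$. Restricting the integral to $p+s(\Delta_k-p)$ therefore gives $V(\beta/s)\ge s^{k-1}V(\beta)$. So $\beta^{k-1}V(\beta)$ is nondecreasing. Taking its logarithmic derivative at $\beta=1/\tau$ yields $\E f(w)\le(k-1)\tau$. By Jensen's inequality,
\[
\TV(\E w,p)\le\sqrt{\E f(w)/2}\le\sqrt{(k-1)\tau/2}.
\]

\emph{The reference for the lower bound.} It suffices to obtain error at least $1-4\eta$ for every $\eta\in(0,1/4)$. Use the construction in the proof of Theorem~\ref{thm:robust} with $\varepsilon=c$. This fixes $d$, $L$ and $n$ independently of $m$. Write $k_0=m^{4d}$ for its number of actions, $\sigma_0$ for its reference, and $\tau_0=\eta/(8\log k_0)$. Set
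\[
\theta=\frac\eta L\,e^{-2n/\tau_0}.
\]
The number $\theta$ decays polynomially in $m$, while $\delta_0$ in~\eqref{eq:delta} decays exponentially. Fix $m$ large enough that~\eqref{eq:reach} holds and $\delta_0\le\theta/2$. All these parameters now depend only on $\eta$.

Given $k\ge k_0$, let $u=\lfloor k/k_0\rfloor$. Let $\sigma$ be block diagonal, with $u$ equally weighted copies of $\sigma_0$. Give any leftover actions positive diagonal entries of total weight at most $\eta$.

\emph{The classical response.} An index $a$ now consists of one vector in $\{\pm m^{-1/2}\}^m$ for each block. The set $S_a$ is the union of the corresponding goals, and it contains no leftover action. Given an $n$-tuple of indices, call a block \emph{bad} if its $n$ vectors are not nearly orthogonal. Call the tuple typical if at most $\theta u$ blocks are bad. Blocks are bad independently, each with probability at most $\theta/2$. Hoeffding's inequality gives $\delta\le e^{-\theta^2u/2}$.

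Apply Lemma~\ref{lem:divert} at temperature $\tau_0\tau$. Its hypothesis holds if
\[
\frac{2n}{\tau_0\tau}\le\frac{\theta^2u}4\qquad\text{and}\qquad\log(2n)\le\frac{\theta^2u}4.
\]
Since $u\ge k/(2k_0)$, both hold when $k\ge C$ and $\tau\ge C/k$, for a constant $C$ depending only on $\eta$. Given any prior $\mu$, we obtain $T$, $\xi$ and $G=S_a\setminus T$. The reward $q=(\one_G+\xi)/\tau_0$ has entries in $[0,2n/\tau_0]$ and satisfies $p_\mu(q/\tau)(G)<\eta$.

\emph{The coherent response.} The matrix $e^{H+\diag(q)}$ is block diagonal. The trace of each block is its reference weight times a factor in $[1,e^{2n/\tau_0}]$. In particular, $Z(q)\ge1$. At most $L\theta u$ blocks are bad for one of the tuples that define $T$. Their total probability under $p_\sigma(q)$ is at most $L\theta e^{2n/\tau_0}=\eta$. The leftover actions have reward zero, so their probability is also at most $\eta$.

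In each remaining block,~\eqref{eq:admissible} applies to the restrictions of $G$ and $\xi$. Part (1) of Theorem~\ref{thm:robust} shows that $G$ has conditional probability at least $1-\eta$ in that block. Hence $p_\sigma(q)(G)\ge(1-2\eta)(1-\eta)\ge1-3\eta$. The two responses differ by more than $1-4\eta$ on $G$.
\end{proof}

\section{Explicit examples}\label{app:examples}

\begin{example}[Two actions]\label{ex:two}
Example~F.3 of \cite{ho} uses $\sigma=\bigl(\begin{smallmatrix}1/2&c\\c&1/2\end{smallmatrix}\bigr)$ with $0\le c<1/2$. Here $e^{H_{11}}=e^{H_{22}}=\sqrt{1/4-c^2}$ and $H_{12}=b$, where $b=\operatorname{artanh}(2c)$. The series~\eqref{eq:logdet} is $\sum_{j\ge1}(b^2x_1x_2)^j/j$. So the prior~\eqref{eq:prior} puts mass $\sqrt{1/4-c^2}$ on each pure action. On the blends $(y,1-y)$ it has density
\[
\sqrt{1/4-c^2}\ \sum_{j\ge1}\frac{b^{2j}\,\bigl(y(1-y)\bigr)^{j-1}}{j!\,(j-1)!},\qquad0<y<1.
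\]
This is the known $2\times2$ BMV measure \cite{mehta}. Ordinary KL training toward it reproduces the action probabilities of that example at every reward and temperature.
\end{example}

\begin{example}[Three styles]\label{ex:three}
Suppose half of the recorded responses have style scores $(\frac12,\frac12,0)$ and half have $(0,\frac12,\frac12)$. The construction of \cite{ho} averages the matrices $(\sqrt{w_iw_j})_{i,j}$ and mixes in $I/3$. With mixing weight $\gamma\in(0,1)$, it gives
\[
\sigma=\frac{1-\gamma}4\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix}+\frac\gamma3\,I.
\]
Corollary~\ref{cor:data} applies for every such $\gamma$. No distribution over responses, including the one that generated the data, has the same response map as this reference.
\end{example}

\end{document}
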